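# On the near-optimal accuracy of a quadratic programming-based solution to linear regression from quantized measurements without dither

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic programming (QP)-based method estimates a linear regression from quantized or binary outputs, with neither dither nor a noise model. This report bounds the error of all its solutions, for deterministic regressors of which every small group is well conditioned. The bound holds for all parameter vectors outside a set of small Gaussian measure, provided that the noise is small and the input excites the thresholds at a coarse resolution.

In particular, consider a finite impulse response (FIR) system with $n$ independent standard Gaussian coefficients, a random binary input, and a binary sensor with a fixed nonzero threshold. Take $n\log^C N\le N\le\exp(n^{1/C})$ samples, and any noise of amplitude $\sigma\le\log^{-C}N$. With high probability, the relative error is at most $n/N+\sigma$ times a power of $\log N$. No estimator does better, apart from logarithmic factors.

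## 1 Introduction

Quantized measurements locate a parameter vector accurately only if enough outputs fall close to the thresholds of the sensor. With $n$ parameters and $N$ noise-free samples, the error cannot decrease faster than $1/N$ [5]. Goyal, Vetterli and Thao conjectured that estimates consistent with the data attain this rate under general conditions, and proved it for Fourier frames [5].

General results of this type rely on fresh randomness at each sample. It comes from independent uniform errors or dither [14][13][19][6][2], or from independent Gaussian regressors [7]. Without dither, quantization errors are not independent when $N>n$ [8], and the known bounds for non-Gaussian regressors [1] and for linear reconstruction [12] contain a term that does not decrease with $N$. For convolution matrices, which are those of system identification, the known rates are slower than $n/N$, even with Gaussian inputs or dither [3][4]. Identification methods for binary sensors commonly use special inputs, adjustable thresholds or a known noise law [18][10].

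The QP-based method of [11] requires none of these. Zhang and Wang [20] proposed a *complete input condition* for the uniqueness of its solution, and later studied its consistency [17]. This report asks how far its solutions can be from the true parameters. The answer has the following features:

- The regressors may be deterministic, and the quantizer is fixed and may be binary. The only randomness is a Gaussian perturbation of the parameter vector.
- The bound holds for every solution and, simultaneously, for every sufficiently small noise sequence.
- When groups of $n/\operatorname{polylog}N$ regressors are well conditioned and the excitation is nondegenerate, the bound is optimal up to logarithms.

To our knowledge, this is the first proof of the order $n/N$, up to logarithms, for an FIR system observed through a fixed binary sensor without dither.

The main step shows that, at fine scales, the $N$ outputs behave as if they were independently dithered, although they depend on only $n$ random numbers. It builds on the Fourier view of quantization [15]. The use of near-threshold samples is borrowed from the theory of uniform noise [13][19].

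Section 2 describes the method, Section 3 states the results, and Section 4 proves them.

## 2 The QP-based method

Consider

$$z(t)=\phi_t^T\theta+e_t,\qquad y(t)=q(z(t)),\qquad t=1,\dots,N,$$

with $\phi_t,\theta\in\mathbb R^n$ and $N\ge n\ge2$. Let $\Phi$ be the matrix with rows $\phi_t^T$, and let $\Phi_T$ consist of the rows indexed by $T$.

The quantizer is given by a nonempty set $\mathcal T$ of thresholds, any two of which are at least $\Delta$ apart. The value $y(t)$ tells which of the intervals delimited by $\mathcal T$ contains $z(t)$. Let $I_t$ be the closure of that interval. A uniform quantizer has $\mathcal T=\tau+\Delta\mathbb Z$. A binary sensor has $\mathcal T=\{\tau\}$, and then any $\Delta>0$ may be used.

The method minimizes $\sum_t(\zeta_t-\phi_t^T\vartheta)^2$ over $\vartheta\in\mathbb R^n$ and $\zeta_t\in I_t$. Eliminating the $\zeta_t$, its solutions $\hat\theta$ are the minimizers of

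$$V(\vartheta)=\sum_{t=1}^N\operatorname{dist}^2(\phi_t^T\vartheta,I_t).\tag{1}$$

Only the inequality $V(\hat\theta)\le V(\theta)$ will be used, so any prior bounds satisfied by $\theta$ may be added.

The solution is often not unique. Without noise, the solutions fill a polyhedron. Uniqueness can also fail under the condition of [20]. Take the regressors $(1,0),(1,0),(0,1),(0,1)$, rounding to the nearest integer, and the data $0,2,0,0$. The three conditions of [20, Definition 1] hold, yet every $(1,x)$ with $|x|\le1/2$ minimizes (1). Proposition 1 of [20] is therefore not valid as stated, and we bound the whole solution set instead.

## 3 The complete input condition

Throughout, $\theta\sim\mathcal N(\theta_0,I_n)$, where $\theta_0$ is arbitrary and unknown. The unit variance is a choice of units. Put $p=2\lceil10\log N\rceil$.

**Definition 1** *Let $K\in\{1,\dots,n\}$ and $0<\rho\le1$. The input is $(K,\rho)$-complete if*

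1. *$\|\Phi_T\|^2\le2$ whenever $|T|\le K$;*
2. *$\Phi_T\Phi_T^T\succeq\rho^2I$ whenever $|T|\le p$.*

**Definition 2** *Let $\nu_t$ be the number of thresholds within distance $\lambda$ of $\phi_t^T\theta$, and let $0<\kappa\le1$. The vector $\theta$ is $(\kappa,\lambda)$-excited if*

$$\sum_{t=1}^N\nu_t\,\phi_t\phi_t^T\succeq\kappa\,\frac{\lambda}{\Delta}\,\frac NK\,I.\tag{2}$$

For suitable absolute constants $c_*,C_*>0$, assume

$$\Delta\le\lambda\le\frac{c_*\rho\sqrt\kappa}{\log N},\qquad N\ge C_*\kappa^{-3}K\log N.\tag{3}$$

The size of a noise sequence is measured by

$$\sigma=\min\Big\{\max_t|e_t|,\ \Big(\frac\Delta N\sum_te_t^2\Big)^{1/3}\Big\}.$$

**Theorem 1** *Let the input be $(K,\rho)$-complete, and assume (3). There is a set $G$ with $P(\theta\in G)\ge1-N^{-10}$ that has the following property. For every $(\kappa,\lambda)$-excited $\theta\in G$, every noise sequence with $\sigma\le c_*\kappa\Delta$, and every solution $\hat\theta$,*

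$$\|\hat\theta-\theta\|\le C\kappa^{-4}\sqrt K\,\Big(\frac{\Delta K\log N}{N}+\sigma\Big),\tag{4}$$

*where $C$ is an absolute constant.*

Condition 1 prevents a few samples from carrying most of the energy in some direction. Condition 2 excludes periodic inputs, whose repetitions add nothing to noise-free data. Both hold with $\rho^2=1/2$ if $K\ge p$, the regressors have unit norm, and their mutual inner products are at most $1/(2K)$ in absolute value.

Inequality (2) is persistent excitation by the samples within $\lambda$ of a threshold. Some such condition is needed, since a binary sensor with threshold zero cannot see $\|\theta\|$. It is only required at the coarse resolution $\lambda$, whereas (4) concerns a resolution proportional to $1/N$.

In Theorem 1 the noise may be biased, colored, or chosen with knowledge of $\theta$. White noise is also averaged out.

**Proposition 1** *Let the input be $(K,\rho)$-complete, and assume (3). Let the $e_t$ be i.i.d., symmetric and independent of $\theta$, with $|e_t|\le\bar e$ and $P(|e_t|\ge a\bar e)\ge1/2$ for some $a\in(0,1]$. Suppose that*

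$$C_*\frac{\Delta K\log N}{a\kappa^2N}\le\bar e\le c_*\kappa\Delta.$$

*Outside an event of probability $2N^{-10}$, if $\theta$ is $(\kappa,\lambda)$-excited, then every solution satisfies*

$$\|\hat\theta-\theta\|\le\frac{C\sqrt K}{a\kappa^2}\Big(\sqrt{\frac{\bar e\,\Delta K\log N}{N}}+\frac{\bar e^{\,2}\log N}{\rho}\Big).$$

*For a uniform quantizer, the last term can be omitted.*

The next result applies to every input and every estimator.

**Proposition 2** *Suppose $\|\phi_t\|^2\le2$, $\Delta\le1$ and $0\le\bar e\le1$. For any estimator, let $R(\theta)$ be its largest error over the noise sequences with $\max_t|e_t|\le\bar e$. Then, with probability at least $1/4$,*

$$R(\theta)\ge c\sqrt{\frac n{\log N}}\,\Big(\frac{\Delta n}N+\bar e\Big),$$

*where $c>0$ is an absolute constant.*

Thus (4) is optimal up to logarithms whenever $n/K$ and $1/\kappa$ are bounded by powers of $\log N$. In the following two cases, the excitation need not be assumed separately.

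**Corollary 1** *Let the quantizer be uniform. Suppose that the input is $(K,\rho)$-complete, that $\Phi^T\Phi\succeq\kappa(N/K)I$, and that (3) holds with $\lambda=\Delta$. Then the conclusion of Theorem 1 holds for every $\theta\in G$.*

Indeed, $\nu_t\ge1$ for all $t$, so (2) holds for every $\theta$. This is a finite-sample form of the conjecture of [5] for complete inputs.

**Corollary 2** *Let $\phi_t=n^{-1/2}(u(t),\dots,u(t-n+1))^T$, where the $u(t)$ are independent random signs, independent of $\theta\sim\mathcal N(0,I_n)$. Let the sensor be binary with threshold $\tau\ne0$. There is an absolute constant $C$ such that, if*

$$N\ge N_0(\tau),\qquad n\ge\log^CN,\qquad N\ge n\log^CN,$$

*then the following holds with probability at least $1-N^{-5}$. For every noise sequence with $\max_t|e_t|\le\log^{-C}N$, every solution satisfies*

$$\frac{\|\hat\theta-\theta\|}{\|\theta\|}\le(\log N)^C\Big(\frac nN+\max_t|e_t|\Big).$$

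Proposition 2 with $\Delta=1$ gives the matching lower bound. The exceptional parameters cannot be removed. For $\theta=(2\tau\sqrt n,0,\dots,0)^T$, the noise-free outputs are $\pm2\tau$, and the vector $1.25\,\theta$ gives the same data for every $N$.

The results have three limitations. The powers of the logarithms are large and have not been optimized. Condition 2 requires $p\le n$, so the limit $N\to\infty$ with $n$ fixed is not covered. Finally, for large $N$ the test by inner products can only certify $K$ of order $\sqrt n$. It then yields the rate $1/N$, but not the optimal power of $n$.

## 4 Proofs related to the complete input condition

The proof of Theorem 1 has three steps. We first prove a concentration inequality for rapidly varying functions of the outputs. We then use it to transfer (2) to all finer scales. Finally, the samples near the thresholds are shown to confine the solutions of (1).

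### 4.1 Some notations

Write $w_t=\phi_t^T\theta$ and $x_+=\max(x,0)$. The letters $c,C$ denote absolute constants that may change from line to line. Splitting $T$ into groups of $K$ rows, Condition 1 gives

$$\|\Phi_T\|^2\le2+2|T|/K,\qquad\|\Phi\|^2\le4N/K.\tag{5}$$

Fix an even Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$k_\Omega(x)=\Omega k(\Omega x),\qquad\Omega=\frac{A\log N}{\rho},$$

where the absolute constant $A$ is fixed in Lemma 1. For $c_*$ small enough, (3) gives $\Delta\le\lambda\le1/\Omega$.

Two inequalities from [16] will be used. Let $Y_t$ be independent symmetric $d\times d$ matrices with $\|Y_t\|\le r$.

- (Bernstein) If $EY_t=0$ and $\|\sum EY_t^2\|\le v$, then $P(\|\sum Y_t\|\ge x)\le2d\exp\big(-x^2/(2v+2rx/3)\big)$.
- (Chernoff) If $Y_t\succeq0$ and $\sum EY_t\succeq\mu I$, then $\sum Y_t\succeq(\mu/2)I$ except with probability $de^{-\mu/(8r)}$.

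A vector $\phi$ is handled through its dilation $\begin{bmatrix}0&\phi\\\phi^T&0\end{bmatrix}$, whose norm is $\|\phi\|$.

### 4.2 Some lemmas

**Lemma 1** *Let $f:\mathbb R\to[-2,2]$ be measurable. Suppose that the average of $|f|$ over every interval of length $1/\Omega$ is at most $8\eta$, where $0<\eta\le1$. Put $f^\sharp=f-f*k_{2\Omega}$. Let $A_t$ be deterministic symmetric $d\times d$ matrices with $d\le2N$, $\|A_t\|\le2$ and $\|\sum A_t^2\|\le v$. Under Condition 2, except with probability $4N^{-19}$,*

$$\Big\|\sum_tf^\sharp(w_t)A_t\Big\|\le C\big(\sqrt{p\eta v}+p\big).$$

*Proof.* For $1\le j\le p$, define $M_j=(f^\sharp)^j*k_\Omega$. Since $k_{2\Omega}*k_\Omega=k_\Omega$, we have $M_1=0$. The decay of $k$ gives $|f|*|k_\Omega|\le C\eta$ and $|f|*|k_{2\Omega}|\le C\eta$. Together with $|f^\sharp|\le C$, this yields $|M_j|\le C^j\eta$.

*Step 1: smoothing does not change the moments.* Let $g_\rho$ be the density of $\mathcal N(0,\rho^2)$, and put $\delta=\|g_\rho-g_\rho*k_\Omega\|_{L^1}$. After rescaling, $\delta$ is the $L^1$ norm of a function $h$ with

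$$\hat h(\omega)=e^{-\omega^2/2}\big(1-\hat k(\omega/(\rho\Omega))\big),$$

which vanishes for $|\omega|\le\rho\Omega$. The inequality $\|h\|_{L^1}\le C(\|\hat h\|_{L^2}+\|\hat h'\|_{L^2})$ gives

$$\delta\le C\exp(-A^2\log^2N/4).$$

Let $|T|\le p$ and $t\in T$. Given the other outputs indexed by $T$, the output $w_t$ is Gaussian with variance at least $\rho^2$, by Condition 2. Its conditional law is thus the convolution of $g_\rho$ with a probability measure. Replacing a bounded function $F(w_t)$ by $(F*k_\Omega)(w_t)$ therefore changes its conditional expectation by at most $\delta\|F\|_\infty$.

Replace the factors of a product one at a time. For exponents $j_t\ge1$ with sum $p$, we obtain

$$\Big|E\prod_{t\in T}f^\sharp(w_t)^{j_t}-E\prod_{t\in T}M_{j_t}(w_t)\Big|\le pC^p\delta.\tag{6}$$

*Step 2: the $M_j$ are moments of complex variables.* Given $\theta$, construct independent complex variables $X_1,\dots,X_N$ as follows. With probability $1-\eta$, set $X_t=0$. Otherwise, set $X_t=Re^{i\alpha}$, where $\alpha\in[0,2\pi]$ has the density

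$$\frac1{2\pi}\Big(1+2\sum_{j=2}^p\frac{M_j(w_t)}{\eta R^j}\cos j\alpha\Big).$$

This is a probability density if $R$ is a large enough absolute constant, because $|M_j|\le C^j\eta$. By the orthogonality of the trigonometric system,

$$E[X_t^j\mid\theta]=M_j(w_t)\quad(1\le j\le p),\qquad|X_t|\le R,\qquad E[|X_t|^2\mid\theta]=\eta R^2.$$

In particular, the $X_t$ are conditionally centered.

*Step 3: comparison.* Put $Y=\sum f^\sharp(w_t)A_t$ and $Y'=\sum X_tA_t$. Expand both $p$-th powers into $N^p$ products, and apply (6) to each. This gives

$$\big|E\operatorname{tr}Y^p-E\operatorname{tr}(Y')^p\big|\le d(2N)^ppC^p\delta\le d,$$

provided that $A$ is large enough, since $p\le C\log N$.

Put $B=\sqrt{p\eta v}+p$. Apply Bernstein's inequality, given $\theta$, to $\sum(\operatorname{Re}X_t)A_t$ and to $\sum(\operatorname{Im}X_t)A_t$. Integrating the tails and using $d^{1/p}\le C$, we get $E\|Y'\|^p\le(CB)^p$. As $Y$ is symmetric and $p$ is even,

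$$E\|Y\|^p\le E\operatorname{tr}Y^p\le2d(CB)^p.$$

By Markov's inequality, $\|Y\|\le eCB$ except with probability $2de^{-p}\le4N^{-19}$. ∎

**Lemma 2** *Let $0<s\le\Delta$ and $m=sN/\Delta\ge pK$. Let $b$ be supported in $[-r,r]$, with $r\le\lambda$ and $\|b\|_{L^1}\le2s$. Suppose that $\int x^ib(x)\,dx=0$ for $0\le i<j$, where $j\in\{0,1,2\}$, and that $f=\sum_{\tau\in\mathcal T}b(\cdot-\tau)$ satisfies $|f|\le2$. Then, except with probability $12N^{-19}$,*

$$\Big|\sum_tf(w_t)\Big|\le Cm,\tag{7}$$

$$\Big\|\sum_tf(w_t)\phi_t\Big\|\le C(r\Omega)^j\frac m{\sqrt K}+C\sqrt{pm},\tag{8}$$

$$\Big\|\sum_tf(w_t)\phi_t\phi_t^T\Big\|\le C(r\Omega)^j\frac mK+C\sqrt{\frac{pm}K}.\tag{9}$$

*If $f*k_{2\Omega}=0$, the terms containing $(r\Omega)^j$ can be omitted.*

*Proof.* Put $\eta=s/\Delta$. An interval of length $1/\Omega$ meets the supports of at most $4/(\Omega\Delta)$ of the translates of $b$. The average of $|f|$ over it is therefore at most $8\eta$.

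Apply Lemma 1 with $A_t$ equal to $1$, to the dilation of $\phi_t$, and to $\phi_t\phi_t^T$. By (5), one can take $v=N$, $2N$ and $8N/K$, respectively. Since $m\ge pK$, the contributions of $f^\sharp$ to the three sums are at most $Cm$, $C\sqrt{pm}$ and $C\sqrt{pm/K}$.

For the remaining part of $f$, Taylor's formula and the vanishing moments give

$$|b*k_{2\Omega}(x)|\le Cs(r\Omega)^j\,\Omega\,(1+\Omega|x|)^{-2}.$$

Summing over the $\Delta$-separated thresholds yields $|f*k_{2\Omega}|\le C\eta(r\Omega)^j$. Multiplying this bound by $N$, $\sqrt N\|\Phi\|$ and $\|\Phi\|^2$, respectively, completes the proof. ∎

The last lemma is deterministic. Its comparison of the $\ell_1$ and $\ell_2$ norms is a standard argument in compressed sensing. Put $c_1=10^{-8}$.

**Lemma 3** *Let $S$ be a set of samples with signs $\varepsilon_t=\pm1$, and let $\gamma\ge256$. Suppose that*

$$\sum_{t\in S}\phi_t\phi_t^T\succeq\frac\gamma{32}I,\qquad\Big\|\sum_{t\in S}\varepsilon_t\phi_t\Big\|\le c_1\gamma\sqrt K.$$

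*Then, for every $h\in\mathbb R^n$ and every $F\subset S$ with $|F|\le c_1\gamma K$,*

$$\sum_{t\in S\setminus F}(\varepsilon_t\phi_t^Th)_+\ge\frac{\gamma\sqrt K}{500}\|h\|.$$

*Proof.* Take $\|h\|=1$, and put $x_t=\phi_t^Th$ and $l=\lfloor\gamma K/256\rfloor\ge\gamma K/512$. By (5), the $l$ largest values of $x_t^2$ in $S$ sum to at most $2+\gamma/128\le\gamma/64$. The other values thus sum to at least $\gamma/64$, and each of them is at most $\gamma/(64l)\le8/K$. Consequently,

$$\sum_{t\in S}|x_t|\ge\frac\gamma{64}\sqrt{\frac K8}\ge\frac{\gamma\sqrt K}{200}.$$

The Cauchy–Schwarz inequality and (5) give $\sum_F|x_t|\le2\sqrt{c_1}\,\gamma\sqrt K$. As $(\varepsilon x)_+=(|x|+\varepsilon x)/2$, the required sum is at least

$$\gamma\sqrt K\Big(\frac1{400}-\frac{c_1}2-2\sqrt{c_1}\Big)\ge\frac{\gamma\sqrt K}{500}.\qquad∎$$

### 4.3 The samples near the thresholds

For a large absolute constant $C_1$, put

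$$s_{\min}=\frac{C_1pK\Delta}{\kappa^2N},\qquad s_{\max}=\frac{\sqrt\kappa\,\Delta}2.$$

Call *scales* the numbers $s=2^{-i}s_{\max}$, with $i=0,1,\dots$, that are at least $s_{\min}$. There are at most $1+\log_2N$ of them. For each scale, define

$$m=\frac{sN}\Delta,\qquad\gamma=\frac{\kappa m}K,\qquad S=\{t:\ s/2\le\operatorname{dist}(w_t,\mathcal T)<s\}.$$

Then $pK/m\le\kappa^2/C_1$ and $\gamma\ge C_1p$. For $t\in S$ the nearest threshold is unique. Set $\varepsilon_t=1$ if it lies above $w_t$, and $\varepsilon_t=-1$ otherwise.

Let $b_s$ be the indicator of $\{s/2\le|x|<s\}$. At every scale, apply Lemma 2 to the following three functions.

1. $b=1_{[-s,s]}$, with $r=s$ and $j=0$.
2. $b=-\operatorname{sign}(x)\,b_s$, with $r=s$ and $j=1$.
3. $b=b_s-\frac s{2\lambda}1_{[-\lambda,\lambda]}$, with $r=\lambda$ and $j=2$.

The third function is even and has integral zero. For it, $f(w_t)=1_{t\in S}-s\nu_t/(2\lambda)$, and $|f|\le2$ because $\nu_t\le2\lambda/\Delta+1$.

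Let $G$ be the set of $\theta$ for which all the resulting inequalities hold. For $C_*$ large, $N$ is large, so $P(\theta\in G)\ge1-N^{-10}$.

By (3), we have $\lambda\Omega\le Ac_*\sqrt\kappa$ and $s\Omega\le Ac_*\kappa$. Choose $C_1$ large and $c_*$ small. For $\theta\in G$, inequality (7) for the first function and (8) for the second give

$$\#\{t:\operatorname{dist}(w_t,\mathcal T)\le s\}\le Cm,\qquad\Big\|\sum_{t\in S}\varepsilon_t\phi_t\Big\|\le\frac{c_1}2\gamma\sqrt K.\tag{10}$$

If $\theta$ is also excited, then (2), and (9) for the third function, give

$$\sum_{t\in S}\phi_t\phi_t^T\succeq\frac mK\Big(\frac\kappa2-CA^2c_*^2\kappa-\frac{C\kappa}{\sqrt{C_1}}\Big)I\succeq\frac\gamma4I.\tag{11}$$

### 4.4 Back to the QP problem

**Proof of Theorem 1.** Let $\theta\in G$ be excited, and put $\sigma_1=\max(\sigma,s_{\min})$. By the assumptions, $\sigma_1/(\kappa\Delta)$ can be made smaller than any given absolute constant by the choice of $c_*$ and $C_*$. We first show that

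$$V(\theta)\le C\sigma_1^3N/\Delta.\tag{12}$$

Since $z(t)\in I_t$, the $t$-th term of $V(\theta)$ is at most $e_t^2$. It vanishes unless $\operatorname{dist}(w_t,\mathcal T)\le|e_t|$. If $\sigma$ is the second quantity in its definition, (12) is immediate. Otherwise, it follows from the count in (10) at a scale in $[\sigma_1,2\sigma_1]$.

For a large absolute constant $C_2$, choose a scale

$$s\in[C_2\kappa^{-1/3}\sigma_1,\ 2C_2\kappa^{-1/3}\sigma_1].$$

Such a scale exists because $\sigma_1/(\kappa\Delta)$ is small. For $C_2$ large enough, (12) becomes

$$V(\theta)\le c_1\kappa ms^2/4.$$

Let $F=\{t\in S:w_t\notin I_t\}$. Each $t\in F$ contributes at least $s^2/4$ to $V(\theta)$. Hence $|F|\le c_1\kappa m=c_1\gamma K$.

For $t\in S\setminus F$, the interval $I_t$ ends within distance $s$ of $w_t$, in the direction $\varepsilon_t$. With $h=\hat\theta-\theta$, it follows that

$$(\varepsilon_t\phi_t^Th)_+\le s+\operatorname{dist}(\phi_t^T\hat\theta,I_t).$$

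Sum over $S\setminus F$. By (10) and (11), Lemma 3 applies. Using $|S|\le Cm$ and $V(\hat\theta)\le V(\theta)$, we get

$$\frac{\kappa m}{500\sqrt K}\|h\|\le|S|s+\sqrt{|S|\,V(\hat\theta)}\le Cms.$$

Therefore

$$\|h\|\le C\kappa^{-4/3}\sqrt K\,(\sigma+s_{\min}),$$

which implies (4). ∎

**Proof of Proposition 1.** Condition on an excited $\theta\in G$, and choose a scale $s\in(a\bar e/2,a\bar e]$. Let

$$S'=\{t\in S:\varepsilon_te_t\ge a\bar e\}.$$

The elements of $S$ belong to $S'$ independently, with a common probability in $[1/4,1/2]$. Apply Chernoff's inequality to (11), and Bernstein's inequality to the signed sum in (10). For $C_1$ large, they show that $S'$ satisfies the hypotheses of Lemma 3, except with probability $N^{-15}$.

Let $\psi_t$ be $w_t$ minus its projection on $I_t$, and put $g=\sum_t\psi_t\phi_t$. Then

$$V(\theta+h)-V(\theta)=2g^Th+\sum_tD_t(\phi_t^Th),$$

where every remainder $D_t$ is nonnegative by convexity.

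For $t\in S'$, the interval $I_t$ lies strictly on the side $\varepsilon_t$ of $w_t$. Hence $D_t(x)\ge(-\varepsilon_tx)_+^2$. Lemma 3, with the signs $-\varepsilon_t$ and $F=\emptyset$, and the Cauchy–Schwarz inequality give

$$\sum_tD_t(\phi_t^Th)\ge c\kappa^2m\|h\|^2/K.$$

Every solution thus satisfies

$$\|\hat\theta-\theta\|\le\frac{CK\|g\|}{\kappa^2m}.\tag{13}$$

It remains to bound $g$. Put $\bar m=\bar eN/\Delta\le2m/a$. We have $|\psi_t|\le\bar e$. By (10), $\psi_t$ can be nonzero only on a set of at most $C\bar m$ samples, determined by $\theta$. Bernstein's inequality gives

$$\|g-E[g\mid\theta]\|\le C\bar e\sqrt{p\bar m},$$

except with probability $N^{-15}$.

At most one threshold is within $\bar e$ of $w_t$. By the symmetry of the noise, almost surely,

$$E[\psi_t\mid\theta]=\bar e\sum_\tau b(w_t-\tau),\qquad b(x)=\frac x{\bar e}\,P(e_t>|x|).$$

The function $b$ is odd. Apply (8) with $s=r=\bar e$ and $j=1$, at the cost of a further exceptional probability $12N^{-19}$ in $\theta$. Altogether,

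$$\|g\|\le C\bar e\big(\bar e\,\Omega\,\bar m/\sqrt K+\sqrt{p\bar m}\big).$$

Substitution in (13) proves the bound.

For a uniform quantizer, $f=\sum_\tau b(\cdot-\tau)$ is periodic with mean zero. Its frequencies are at least $2\pi/\Delta>4\Omega$ in absolute value. Hence $f*k_{2\Omega}=0$, and the term containing $\Omega$ disappears. ∎

### 4.5 The lower bound

**Proof of Proposition 2.** It suffices to treat the two terms separately. The first follows from counting cells, as in [5][7].

Take zero noise. With probability at least $3/4$,

$$|w_t-\phi_t^T\theta_0|\le4\sqrt{\log N}\quad\text{for all }t.$$

On this event, the data are determined by the position of $\theta$ relative to at most $M=\lceil CN\sqrt{\log N}/\Delta\rceil$ hyperplanes. Almost surely, they therefore take at most $(eM/n)^n$ values.

A ball of radius $r\sqrt n$ has Gaussian measure at most $(\sqrt e\,r)^n$. For $r=n/(4e^{3/2}M)$, the balls around all the possible estimates have total measure at most $1/4$. So $R(\theta)>r\sqrt n$ with probability at least $1/2$.

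For the second term, put $\epsilon=\bar e/(4\sqrt{\log N})$. Couple two $\mathcal N(\theta_0,I)$ vectors so that $\theta-\theta'\sim\mathcal N(0,\epsilon^2I)$. With probability at least $1/2$,

$$\max_t|\phi_t^T(\theta-\theta')|\le\bar e\quad\text{and}\quad\|\theta-\theta'\|\ge c\epsilon\sqrt n.$$

On this event, the two vectors can produce the same data, so $R(\theta)+R(\theta')\ge c\epsilon\sqrt n$. Since $R(\theta)$ and $R(\theta')$ have the same law, $R(\theta)\ge c\epsilon\sqrt n/2$ with probability at least $1/4$. ∎

### 4.6 The FIR system with binary input and binary output

**Proof of Corollary 2.** We check Definitions 1 and 2.

*Completeness.* We use [9, Theorem 1.1]. Take $n$ fixed rows of an $M\times M$ circulant matrix generated by random signs, scaled by $n^{-1/2}$. If $n\ge CK\log^2K\log^2M$, then the squared singular values of every set of at most $K$ columns lie in $[1/2,3/2]$, except with probability $M^{-\log M\log^2K}$.

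The matrix $\Phi^T$ consists of $N$ columns of such a matrix, with $M=N+n-1$. Take $K=\lfloor cn/\log^4N\rfloor$, which exceeds $p$. The input is then $(K,1/\sqrt2)$-complete, except with probability $N^{-20}$.

*Mean excitation.* Put $a=\theta/\sqrt n$. Except with probability $N^{-10}$,

$$\tfrac12\le\|a\|\le2,\qquad\delta:=\max_i|a_i|\le6\sqrt{\frac{\log N}n}.$$

Fix such a $\theta$, and let $\lambda\le\min(1,|\tau|/2)$. Take a smooth function $\chi$ with

$$1_{[\tau-\lambda/2,\tau+\lambda/2]}\le\chi\le1_{[\tau-\lambda,\tau+\lambda]},\qquad|\chi^{(j)}|\le C\lambda^{-j}\quad(j\le5).$$

Let $U$ be a vector of $n$ independent signs, and put $w=a^TU$. The diagonal entries of $E[\chi(w)UU^T]$ equal $E\chi(w)$. For $i\ne j$, averaging over $U_i$ and $U_j$ produces a second difference of $\chi$, whence

$$E[\chi(w)U_iU_j]=a_ia_j\big(E\chi''(w)+O(\delta\lambda^{-3})\big).$$

Let $Z\sim\mathcal N(0,\|a\|^2)$. Lindeberg's replacement gives $|EH(w)-EH(Z)|\le C\delta\|H'''\|_\infty$ for smooth $H$. Applying it to $\chi$ and $\chi''$, we obtain, in operator norm,

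$$E[\chi(w)UU^T]=E\chi(Z)\,I+E\chi''(Z)\,aa^T+O(\delta\lambda^{-5}).$$

By Gaussian integration by parts, the main term has the eigenvalues $E\chi(Z)$ and $E[Z^2\chi(Z)]/\|a\|^2$. Both are at least $c_\tau\lambda$, because $\tau\ne0$. Here $c_\tau>0$ depends only on $\tau$.

We shall take $\lambda$ of order $\log^{-6}N$. The remainder is then negligible when $n$ exceeds a large enough power of $\log N$. After decreasing $c_\tau$,

$$E[\chi(w_t)\phi_t\phi_t^T]\succeq\frac{c_\tau\lambda}nI.$$

*Concentration.* Cut the record into blocks of $n$ consecutive samples, and keep every other complete block. The retained blocks involve disjoint inputs. The sums $Y_j$ of $\chi(w_t)\phi_t\phi_t^T$ over these blocks are thus independent, with $EY_j\succeq c_\tau\lambda I$.

Always $\|Y_j\|\le n$. By completeness and (5), $\|Y_j\|\le4n/K$ except with probability $N^{-20}$. Replacing $Y_j$ by zero when this bound fails changes its mean by at most $nN^{-20}$. Apply Chernoff's inequality to the truncated matrices, of which there are at least $N/(4n)$. When $N/n$ exceeds a large enough power of $\log N$, it gives

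$$\sum_t\nu_t\phi_t\phi_t^T\succeq c'_\tau\frac{\lambda N}nI,$$

except with probability $N^{-10}$, where $c'_\tau=c_\tau/16$.

*Choice of parameters.* Since there is only one threshold, we may take $\Delta=\lambda$. Then (2) holds with $\kappa=c'_\tau\lambda K/n$. The choice

$$\lambda=\frac{c_*^2c'_\tau K}{2n\log^2N}$$

satisfies the first part of (3). It makes $\lambda$ of order $\log^{-6}N$ and $\kappa$ of order $\log^{-10}N$, with constants depending on $\tau$.

The second part of (3) and the noise condition of Theorem 1 hold once the exponent $C$ and $N_0(\tau)$ are large enough. The exceptional probabilities sum to less than $N^{-5}$. Dividing (4) by $\|\theta\|\ge\sqrt n/2$ proves the corollary. ∎
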